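# Multiple Testing in Combinatorial Pure Exploration: A Packing Complexity and a Matching Interactive Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial pure exploration asks for the member of a decision set $\mathcal V\subseteq 2^{[K]}$ with the largest total mean, given noisy samples of $K$ arms. The known general lower bound rests on two-point tests. The best general upper bound also pays for multiple testing, through a squared Gaussian width that can be polynomially larger. We prove a matching lower bound for interactive algorithms. From any instance one can delete suboptimal hypotheses so that every algorithm pays the squared width, up to $\mathrm{polylog}(K)$ factors, on a mean vector with the original optimum and with every gap within one percent of its original value. This determines the local minimax sample complexity of every instance, up to logarithmic factors and an additive $\tilde O(K)$, in terms of packing numbers. It also shows that the width is the best possible guarantee that is monotone in the decision set and the gaps.

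## 1 Introduction

Recovering a matching, a path or a submatrix from noisy data means ruling out exponentially many alternatives at once. A learner that chooses its measurements interactively may hope to avoid much of this multiple testing cost. This paper asks how much of it can be avoided.

We work in the combinatorial pure exploration model of Chen et al. (2014). There are $K$ arms with unknown means and a decision set $\mathcal V$ of subsets of arms. The learner draws samples one at a time and must name the subset with the largest total mean.

Chen et al. (2017a) proved that confidence $1-\delta$ requires $\Omega(\mathrm{Low}\log(1/\delta))$ samples, where $\mathrm{Low}$ is the value of a convex program. Their algorithm pays an extra factor $\log|\mathcal V|$. Cao and Krishnamurthy (2019) replaced this union bound by a growth rate of $\mathcal V$. They suspected that $\mathrm{Low}$ is loose at moderate confidence, asked for the optimal sample complexity, and named multiple testing as the obstacle to a lower bound. Katz-Samuels et al. (2020) then sharpened the upper bound to a Gaussian width. Their matching lower bound covers only non-interactive maximum likelihood estimation.

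Any answer must allow the instance to vary a little. An algorithm tailored to one mean vector can beat the width on that vector, and an algorithm tailored to one decision set can profit from having *more* hypotheses (Section 4). We therefore consider the instances obtained by deleting hypotheses and perturbing the means while nearly preserving the gaps. For this neighborhood we determine the sample complexity at every instance.

**Our Contributions.**

1. We define a complexity $H$ from packing numbers of $\mathcal V$ and show that it agrees with the squared Gaussian width up to logarithms.
2. For every instance, we prove that interactive algorithms need $\Omega(H/\log^4K)$ samples in this neighborhood. The bound holds even for a learner that is handed the optimum and the approximate gaps and only has to check them.
3. We deduce local minimax rates, the optimality of $H$ among monotone guarantees, and an interactive counterpart of the non-interactive minimax theorem of Cao and Krishnamurthy.

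**Our Techniques.** Fano's inequality charges the learner for the entropy of one packing. The upper bounds are larger by a factor that counts how many packings fit side by side among the arms. To capture this product, we add one random pattern per packing to the means. We call these patterns *decoys*. Each decoy favors a hypothesis that has been deleted, so it does not change the optimum. The learner must still check that no decoy favors a surviving hypothesis. Since the survivors are chosen at random, this takes many bits of information about every decoy.

The main difficulty is that decoys overlap, and their sum must not disturb any of exponentially many survivors. We subtract from each pattern its prediction from a few of its own elements. What remains is a conditional expectation of a martingale. The sum of the decoys then has a Bernstein tail, whatever the correlations within $\mathcal V$.

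## 2 Preliminaries

A sample of arm $a\in[K]$ has law $N(\mu_a,1)$, where $\mu\in\mathbb R^K$ and $K\ge2$. We identify sets with their indicator vectors. An *instance* is a pair $(\mathcal V,\mu)$ with $|\mathcal V|\ge2$ and a unique maximizer $v^\star$ of $\langle\mu,v\rangle$ over $\mathcal V$. The gap of $v$ is $G(v)=\langle\mu,v^\star-v\rangle$.

For $B\subseteq[K]$, let $d_B(u,v)=|(u\ominus v)\cap B|$, where $\ominus$ is symmetric difference, and let $d=d_{[K]}$. An algorithm is *$\delta$-correct* on a set of mean vectors if, on each of them, it returns the optimum with probability at least $1-\delta$. Throughout, $\delta\le0.1$, $L=\log(2K)$, and $c,C$ are positive universal constants that may change from line to line.

Let $g$ be a standard Gaussian vector, and let $\tau$ range over $(0,\infty)^K$. The two established complexity measures are

$$\mathrm{Low}=\inf\Big\{\sum_a\tau_a:\ \sum_{a\in v\ominus v^\star}\frac1{\tau_a}\le G(v)^2\ \text{ for all }v\Big\},$$

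$$\Gamma=\inf\Big\{\sum_a\tau_a:\ \mathbb E\max_{v\ne v^\star}\frac{|\langle v-v^\star,g/\sqrt\tau\rangle|}{G(v)}\le1\Big\}.$$

Division is coordinatewise. In the notation of Katz-Samuels et al. (2020), $\mathrm{Low}=\rho^*$, and the squared width $\Gamma$ is within constant factors of $\gamma^*+\rho^*$.

**A new complexity measure.** For a set of arms $B$, define

$$\phi(B)=\max_{P\subseteq\mathcal V,\ |P|\ge2}\ \frac{\log|P|\cdot\min_{u\ne v\in P}d_B(u,v)}{\max_{v\in P}G(v)^2},\qquad \rho(B)=\max_{v\ne v^\star}\frac{d_B(v,v^\star)}{G(v)^2}.$$

Thus $\phi(B)$ is large when many nearly optimal hypotheses are far apart on $B$, and $\rho$ is its two-point version. Both are nondecreasing in $B$. Let $\phi_k$ and $\rho_k$ be their minima over the sets $B$ that omit fewer than $k$ arms, and put

$$H=\max_{1\le k\le K}k\phi_k,\qquad H_0=\max_{1\le k\le K}k\rho_k .$$

We call $H$ the *packing complexity*.

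**Lemma 1 (Packing and width).** *For every instance, $cH\le\Gamma\le CL^5H$, $\ \mathrm{Low}\le CL^2H_0$, and $H_0\le2H$.*

**Neighboring instances.** Let $v^\star\in\mathcal U\subseteq\mathcal V$ and $\eta\in(0,1/2]$. A vector $\mu'$ is an *$\eta$-copy* of $\mu$ on $\mathcal U$ if

$$(1-\eta)G(u)\le\langle\mu',v^\star-u\rangle\le(1+\eta)G(u)\qquad\text{for all }u\in\mathcal U.$$

To define correctness we also need instances with a different optimum. Let $\mathcal D(\mathcal U,\mu)$ be the set of $\mu'$ for which some $u^\star\in\mathcal U$ satisfies

$$\langle\mu',u^\star-u\rangle\ge\tfrac12\big(G(u^\star)+G(u)\big)\qquad\text{for all }u\in\mathcal U\setminus\{u^\star\}.$$

This set contains every $\eta$-copy. Its members are no harder than the original instance. Indeed, writing $u-u^\star=(u-v^\star)-(u^\star-v^\star)$ gives

$$\Gamma(\mathcal U,\mu')\le4\,\Gamma(\mathcal V,\mu),\qquad \mathrm{Low}(\mathcal U,\mu')\le4\,\mathrm{Low}(\mathcal V,\mu).\tag{1}$$

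**Prior results.** The algorithm of Katz-Samuels et al. (2020) is $\delta$-correct on all instances and uses $\tilde O(\Gamma+\mathrm{Low}\log(1/\delta)+K)$ samples. To our knowledge, $\Omega(\mathrm{Low}\log(1/\delta))$ is the strongest interactive lower bound previously available for general $\mathcal V$. Chen et al. (2017a, Theorem 1.9) obtain an extra factor $\log|\mathcal V|$ for one specially built family.

**Related work.** For linear bandits, Maiti et al. (2026) prove a Gaussian width lower bound for fixed designs, and they construct action sets on which adaptivity gains a polynomial factor. Simchowitz et al. (2017) give moderate-confidence lower bounds for best-arm and top-$k$ identification. Our neighborhood has two precedents for the best-arm problem. Chen et al. (2017b) pass to sub-instances, and Carpentier and Locatelli (2016) use alternatives that are no harder than a given instance.

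Three older ideas enter the proof. That a random subset is hard to tell from the whole set underlies soft covering (Wyner, 1975) and the hard properties of Goldreich et al. (1998). Adding up information over independent components follows Bar-Yossef et al. (2004). Resampling a set from its posterior is inspired by the proof of the spread lemma by Mossel et al. (2022).

## 3 Results

Our main result is the following lower bound.

**Theorem 2 (Interactive lower bound).** *For every instance $(\mathcal V,\mu)$, every $\eta\in(0,1/2]$ and every $\delta\le0.1$, there is a set $\mathcal U$ with $v^\star\in\mathcal U\subseteq\mathcal V$ and the following property. For every algorithm that is $\delta$-correct on $\mathcal D(\mathcal U,\mu)$ with decision set $\mathcal U$, there is an $\eta$-copy of $\mu$ on which, with probability at least $1/2$, it draws at least*

$$c\left(\frac{\eta^2H}{L^4}+\frac{\mathrm{Low}\log(1/\delta)}{L^3}\right)$$

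*samples. Here $H$ and $\mathrm{Low}$ are those of $(\mathcal V,\mu)$. In particular, it draws at least $c\eta^2\Gamma/L^9$ samples.*

The algorithm may depend on $\mathcal V$, $\mu$ and $\mathcal U$. On the hard instance it therefore holds the right answer and all the gaps up to a factor $1\pm\eta$. So $H$ is a cost of verification as well as of search.

Correctness is required only on $\mathcal D(\mathcal U,\mu)$. The theorem thus covers fixed budget algorithms, and also fixed confidence algorithms that are correct everywhere. The proof uses correctness only within $\ell_\infty$ distance $CL\max_vG(v)$ of $\mu$. For small signals it therefore also applies when the means are restricted to $[-1,1]$.

Define the *local minimax complexity* $T^\star(\mathcal V,\mu,\delta)$ as the least $T$ such that, for every $\mathcal U$ with $v^\star\in\mathcal U\subseteq\mathcal V$, some algorithm with budget $T$ is $\delta$-correct on $\mathcal D(\mathcal U,\mu)$.

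**Theorem 3 (Local minimax rate).** *For every instance,*

$$c\left(\frac{H}{L^4}+\frac{\mathrm{Low}\log(1/\delta)}{L^3}\right)\ \le\ T^\star\ \le\ C\big(L^6H+L\,\mathrm{Low}\log(1/\delta)+LK\big).\tag{2}$$

The upper bound combines Lemma 1 with the elimination scheme of Katz-Samuels et al. (2020). The lower bound is the new part.

Call a function $F(\mathcal V,\mu,\delta)$ *monotone* if it does not increase when we delete suboptimal hypotheses, or when we change $\mu$ so that the optimum is kept and no gap shrinks. The complexity measures of Chen et al. (2017a) and Cao and Krishnamurthy (2019) are monotone, and so is $\Gamma$.

**Corollary 4 (Optimality among monotone guarantees).** *Suppose that an algorithm takes the decision set as input, is $\delta$-correct on all instances, and with probability greater than $1/2$ uses at most $F(\mathcal V,\mu,\delta)$ samples. If $F$ is monotone, then on every instance $F$ is at least the left side of (2).*

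Cao and Krishnamurthy characterized uniform sampling under a normalized gap condition. Let $T_\Delta(\mathcal U,\delta)$ be the least budget of an interactive algorithm that is $\delta$-correct whenever the optimum $u^\star$ of $\mathcal U$ beats each $u\in\mathcal U$ by at least $\Delta\,d(u,u^\star)$.

**Corollary 5 (Normalized gaps).** *For every $\mathcal V$, the quantity $\max_{\mathcal U\subseteq\mathcal V}T_\Delta(\mathcal U,\delta)$ satisfies both bounds in (2), with $H$ and $\mathrm{Low}$ replaced by their maxima over the homogeneous instances $\mu=\Delta(2v-\mathbf 1)$, $v\in\mathcal V$.*

The proofs are in Appendix B.

## 4 Examples and Comparisons

We use the four examples of Cao and Krishnamurthy, with homogeneous means $\mu=\Delta(2v^\star-\mathbf1)$:

- Top-k consists of all sets of $s$ arms.
- DisjSet consists of $K/s$ disjoint sets of $s$ arms.
- Matching consists of the perfect matchings of a complete bipartite graph with $K$ edges, so $s=\sqrt K$.
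- Biclique consists of the $\sqrt s\times\sqrt s$ submatrices of a $\sqrt K\times\sqrt K$ matrix.

We assume $s\le K/64$. The calculations are in Appendix A.

**Comparison with Cao and Krishnamurthy (2019).** Up to logarithms, the packing complexity takes the following values.

| | Top-k | DisjSet | Matching | Biclique |
|---|---|---|---|---|
| $\Delta^2H$ | $K$ | $K/s$ | $K$ | $K/\sqrt s$ |

These equal their four upper bounds, so no monotone guarantee improves any of them polynomially.

**Comparison with Chen et al. (2017a).** For Biclique, $\Delta^2\,\mathrm{Low}\le2\sqrt K+K/s$. This is the rate of the specialized procedure of Castro and Tánczos (2015). At $s=\sqrt K$, Theorem 2 exceeds it by a factor $K^{1/4}$, up to logarithms. The faster rate therefore fails once the feasible bicliques are restricted and the means are perturbed.

Theorem 1.9(ii) of Chen et al. explains why the means must be perturbed. On their hard instances, an algorithm tailored to the exact mean vector needs only $\mathrm{Low}$ times logarithmic factors.

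**Deleting hypotheses is necessary.** Take disjoint sets $A_0,A_1$ of $n$ arms each. Let $\mathcal V=\{A_0\}\cup2^{A_1}$ and $\mu=\Delta\mathbf 1_{A_0}$ with $\Delta=n^{-2}$, and restrict the means to $[-1,1]$. Then $H\ge cn/\Delta^2$. Yet a $0.1$-correct algorithm for the whole of $\mathcal V$ handles every $1/2$-copy with $O(\Delta^{-2}\log^2n)$ samples. As in Maiti et al. (2026), it estimates the best value in a large family without locating the maximizer. Theorem 2 is therefore false if one insists that $\mathcal U=\mathcal V$.

## 5 Discussion and Open Problems

We have shown that $H+\mathrm{Low}\log(1/\delta)$ is the local minimax complexity of every instance, up to logarithms and the additive term $LK$. We do not determine the complexity of a fixed decision set from which nothing may be deleted, which can be smaller. Three questions remain.

- Which decision sets satisfy Theorem 2 with $\mathcal U=\mathcal V$? Our $\mathcal U$ is random and need not admit efficient linear optimization.
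- What is the correct power of $L$? The coefficients of $H$ in (2) differ by $L^{10}$.
- Does the instance-wise bound extend to arbitrary linear measurements? Our decoys rely on binary hypotheses and coordinate samples.

## A Calculations for examples

**Upper bounds on $H$.** Cao and Krishnamurthy define $\Psi$ as the minimum distance in $\mathcal V$, and $\Phi$ as the least number such that every sphere of radius $k$ about a hypothesis contains at most $e^{\Phi k}$ hypotheses.

Consider a set $P$ in a homogeneous instance, and let $R\ge\Psi$ be its largest distance from $v^\star$. Its largest gap is $\Delta R$, its distances are at most $2R$, and $\log|P|\le\Phi R+L$. Hence $H\le2K(\Phi+L/\Psi)/\Delta^2$. Their values of $\Phi$ and $\Psi$ give the upper bounds in the table.

**Lower bounds on $H$.** In each example all hypotheses have $s$ arms, and the symmetry group of $\mathcal V$ is transitive on arms. Suppose that $P_0\subseteq\mathcal V$ has at least four members, with pairwise overlaps at most $s/2$.

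Fix a set $D$ of at most $K/8$ arms. By Markov's inequality, some symmetry maps at least half of $P_0$ to sets that meet $D$ in at most $s/4$ arms. These sets are $s/2$-separated outside $D$, and their gaps are at most $2s\Delta$. Therefore

$$H\ge\frac{K\log(|P_0|/2)}{64\,s\Delta^2}.$$

For DisjSet, take $P_0=\mathcal V$. A random hypothesis overlaps a fixed one in more than $s/2$ arms with probability at most $2^{-s/2}$ in Top-k, and at most $1/\lceil s/2\rceil!$ in Matching. Greedy selection gives $\log|P_0|\ge cs$ in both cases. Applying the Top-k construction to rows gives $\log|P_0|\ge c\sqrt s$ for Biclique. For bounded $s$, use four disjoint hypotheses.

**$\mathrm{Low}$ for Biclique.** Set $\Delta^2\tau_a=1/\sqrt s$ on arms that share a row or column with $v^\star$, and $\Delta^2\tau_a=1/s$ elsewhere. A biclique with $i$ new rows and $j$ new columns is at distance $d\ge2\sqrt s\max(i,j)$ from $v^\star$. Its constraint holds because $d\sqrt s+ijs\le d^2$.

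**The family $\{A_0\}\cup2^{A_1}$.** Removing fewer than $n/2$ arms leaves a cube containing a code whose distance and log-size are both $\Omega(n)$. All nonzero gaps equal $n\Delta$, so $H\ge cn/\Delta^2$.

Let $\alpha$ be the average of $\mu'_a$ over $A_0$ minus the average of $(\mu'_a)_+$ over $A_1$. The set $A_0$ is optimal if $\alpha>0$, and $\alpha\ge\Delta/2$ on every $1/2$-copy. We estimate the first average directly and the second by multilevel Monte Carlo (Giles, 2008).

Let $Z_j$ be the positive part of the mean of $4^j$ samples from a random arm of $A_1$, with $Z_{-1}=0$. The bias of $Z_J$ is at most $2^{-J}$. Computed on a common arm, $Z_j-Z_{j-1}$ has variance $O(4^{-j})$ and cost $O(4^j)$. Average $J4^{J-j}$ copies of each difference and sum over $j\le J$. This gives root mean square error $O(2^{-J})$ at cost $O(J^24^J)$.

Take $2^{-J}$ to be a small multiple of $\Delta$. Return $A_0$ if the estimate of $\alpha$ exceeds $\Delta/4$, and otherwise run any $0.05$-correct algorithm.

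## B Proofs

Replace each $v$ by $v\ominus v^\star$, and negate the arms in $v^\star$. This preserves distances and gaps. In the proofs of Theorem 2 and the lemmas we may therefore assume that **$v^\star=\emptyset$ and $\langle\mu,v\rangle=-G(v)$**.

We use the following standard facts (Vershynin, 2018). Here $X\subset\mathbb R^K$ is finite, with covering numbers $N(X,t)$.

- *Dudley.* If $0\in X$, then $\mathbb E\max_{x\in X}|\langle x,g\rangle|\le C\int_0^\infty\sqrt{\log N(X,t)}\,dt$.
- *Sudakov.* If $X$ is $t$-separated, then $t\sqrt{\log|X|}\le C\,\mathbb E\max_{x\in X}\langle x,g\rangle$.
- *Concentration.* If $\|x\|\le\sigma$ on $X$, then $\max_{x\in X}|\langle x,g\rangle|$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2\sigma^2)}$.
- *VC bound.* For $N$ independent draws from a law on $\mathbb R^D$, the largest difference between the empirical and true measures of a halfspace has expectation at most $C\sqrt{D/N}$.

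By Jensen's inequality, these Gaussian maxima decrease in expectation when coordinate variances decrease.

Theorem 2 rests on four lemmas, proved in Appendix C. The first handles two-point tests.

**Lemma 6.** *There is a set $\mathcal U$ with $v^\star\in\mathcal U\subseteq\mathcal V$ such that every algorithm that is $\delta$-correct on $\mathcal D(\mathcal U,\mu)$ draws at least $cH_0\log(1/\delta)/L$ samples on $\mu$, with probability at least $1/2$.*

The second finds many packings that share a growth rate $\kappa$ and a normalized gap $\beta$, and that are spread over the arms.

**Lemma 7.** *Suppose that $M:=H/H_0\ge72L$. There are $\kappa,\beta>0$, a set $A\subseteq[K]$, and $m\le2K$ clusters. Cluster $i$ consists of a set $P_i\subseteq\mathcal V$, a center $w_i\in\mathcal V$, a set of arms $B_i\subseteq A$ and an integer $r_i\ge1$. Write $x_i(u)=(u\ominus w_i)\cap B_i$, and let $U_i$ be uniform on $P_i$. Then:*

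- *(a) $\log|P_i|\ge\kappa r_i/3$ and $\kappa r_i\ge M/12$.*
- *(b) Each $u\in P_i$ has $\beta r_i/4\le G(u)\le2\beta r_i$ and $d_A(u,w_i)\le6r_i$. Also $|w_i\cap A|\le6\kappa r_i^2/M$.*
- *(c) The sets $x_i(u)$, $u\in P_i$, have equal size, and $|x_i(u)\setminus x_i(u')|\ge r_i/2$ for $u\ne u'$.*
- *(d) $\sum_i\mathbb P(a\in x_i(U_i))\le2$ for every arm $a$.*
- *(e) $\kappa\beta^{-2}\sum_ir_i\ge H/(54L)$.*

The third constructs the decoys. Squares of vectors are coordinatewise.

**Lemma 8.** *Let $p=\kappa/(36L)$. For each cluster there is a map $\bar x_i:P_i\to[0,1]^K$, with values supported on $B_i$, such that $x=x_i(U_i)$ and $\bar x=\bar x_i(U_i)$ satisfy:*

- *(i) $\mathbb E\bar x=\mathbb Ex$.*
- *(ii) $\mathbb P(\langle x,x-\bar x\rangle<r_i/4)\le2e^{-\kappa r_i/6}$.*
- *(iii) $\mathbb E\exp\big(p\langle y,x-\bar x\rangle-p\langle y^2,\bar x\rangle\big)\le1$ for every $y\in[-1,1]^K$.*

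The fourth bounds the ability of an observation to tell a distribution from an approximation of it.

**Lemma 9.** *Let $U\sim\pi$ take finitely many values, let $Y$ be an observation, and let $\Lambda_y(u)$ be the density of the law of $Y$ given $U=u$ with respect to the law of $Y$. Suppose that $\nu>0$ and that a distribution $\hat\pi$ is within $e^{-\nu/4}$ of $\pi$ on every set $\{u:\Lambda_y(u)>t\}$. Then replacing $\pi$ by $\hat\pi$ changes the law of $Y$, in total variation, by at most*

$$\frac{8(I(U;Y)+1)}{\nu}+e^{-\nu/8}.$$

### Proof of Theorem 2

It suffices to prove the bound for each of the two terms separately, and then to use the set $\mathcal U$ that belongs to the larger one. Lemmas 1 and 6 give the second term. Lemma 6 also gives the first term unless

$$M=H/H_0\ge C_1L^3/\eta^2.\tag{3}$$

Assume (3), with $C_1$ a sufficiently large universal constant, and apply Lemmas 7 and 8.

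**Step 1: the random instances.** For $u\in P_i$, define the decoy

$$s_i(u)=(\mathbf1-2w_i)\odot\big(x_i(u)-\bar x_i(u)\big),$$

where $\odot$ is the coordinatewise product. The signs are chosen so that

$$\langle u-w_i,s_i(u)\rangle=\langle x_i(u),x_i(u)-\bar x_i(u)\rangle.\tag{4}$$

Put $c_0=10^{-9}$, $\ \nu_i=c_0\eta^2\kappa r_i/(2L^2)$ and $N_i=\lceil e^{\nu_i}\rceil$. By (a) and (3), $\nu_i\ge c_0C_1L/24$.

For each $i$, draw a list of $N_i$ independent uniform elements of $P_i$. Let $\mathcal U$ consist of $v^\star$ and all list entries. The mean vector is

$$\mu'=\mu+16\beta S,\qquad S=\sum_{i=1}^m s_i(U_i).$$

We consider $m+1$ scenarios. In *scenario $0$*, the $U_i$ are independent and uniform on the sets $P_i$, independently of the lists. In *scenario $i\ge1$*, the only change is that $U_i$ is a uniformly selected entry of list $i$.

Until Step 4, probabilities include the randomness of the lists. In every scenario the $U_j$ are then independent and uniform, and they are independent of all unselected list entries.

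**Step 2: a tail bound for the decoys.** Let

$$X_a=\sum_i\big(x_i(U_i)+\bar x_i(U_i)\big)_a.$$

By (d) and (i), $X_a/2$ is a sum of independent $[0,1]$ variables with total mean at most $2$. Thus $\mathbb Ee^{X_a/2}\le e^{2(e-1)}\le e^4$. With $\mathcal E=\{\max_aX_a\le40L\}$, it follows that

$$\mathbb E\max_aX_a\le8L,\qquad \mathbb P(\mathcal E^c)\le e^{-16L}.\tag{5}$$

Let $S_I=\sum_{i\in I}s_i(U_i)$ for $I\subseteq[m]$. Let $z\in\{-1,0,1\}^K$ be independent of $(U_i)_{i\in I}$, with at most $D$ nonzero coordinates in $A$. For $\lambda\in[0,1]$, multiply the inequalities (iii) over $i\in I$, with $y=\lambda z\odot(\mathbf1-2w_i)$. This gives

$$\mathbb E\exp\Big(p\lambda\langle z,S_I\rangle-p\lambda^2\sum_{i\in I}\langle z^2,\bar x_i(U_i)\rangle\Big)\le1.$$

On $\mathcal E$ the last sum is at most $40LD$. Take $\lambda=\min\{1,\theta/(80LD)\}$ and apply Markov's inequality to $z$ and to $-z$:

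$$\mathbb P\big(\mathcal E,\ |\langle z,S_I\rangle|>\theta\big)\le2\exp\Big(-\frac{p\theta}2\min\Big\{1,\frac{\theta}{80LD}\Big\}\Big).\tag{6}$$

We use (6) with $\theta=\theta_j:=\eta r_j/128$ and two values of $D$.

- For $D=6r_j$, the right side is at most $2e^{-2\nu_j}$.
- For $D=6\kappa r_j^2/M$, it is at most $2\exp(-c_0\eta^2M/L^2)$. This uses $\kappa r_j\ge M/12$.

**Step 3: the gaps.** Consider the event that $\mathcal E$ and all of the following hold.

1. $|\langle w_j,S\rangle|\le\theta_j$ for every $j$.
2. $|\langle u-w_j,S\rangle|\le\theta_j$ for every $j$ and every unselected entry $u$ of list $j$.
3. In scenario $i\ge1$, $\ |\langle U_i-w_i,S-s_i(U_i)\rangle|\le\theta_i$ and $\langle U_i-w_i,s_i(U_i)\rangle\ge r_i/4$.

By (b), (ii), (4), (5) and (6), this event fails with probability at most

$$e^{-16L}+2\sum_{j=1}^m\Big(e^{-c_0\eta^2M/L^2}+N_je^{-2\nu_j}+e^{-\kappa r_j/6}\Big)\le e^{-15L}.$$

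The last inequality holds for large $C_1$, because $m\le e^L$.

On this event, each unselected entry $u$ of list $j$ satisfies

$$|\langle\mu'-\mu,u\rangle|\le32\beta\theta_j=\eta\beta r_j/4\le\eta G(u).$$

In scenario $0$, the vector $\mu'$ is therefore an $\eta$-copy of $\mu$ on $\mathcal U$. In scenario $i\ge1$, the selected entry satisfies

$$\langle\mu',U_i\rangle\ge-2\beta r_i+16\beta(r_i/4-2\theta_i)\ge\beta r_i\ge G(U_i)/2,$$

while every other $u\in\mathcal U$ has $\langle\mu',u\rangle\le-G(u)/2$. Hence $\mu'\in\mathcal D(\mathcal U,\mu)$, and its optimum is $U_i\ne v^\star$.

**Step 4: fixing the lists.** We choose lists with two properties.

- In each of the $m+1$ scenarios, the event of Step 3 has conditional probability at least $0.99$ given the lists.
- For each $i$, the empirical distribution of list $i$ is within $e^{-\nu_i/4}$ of the uniform distribution on $P_i$ on every set cut out by a halfspace in the feature vector $(s_i(u),s_i(u)^2)\in\mathbb R^{2K}$.

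By Markov's inequality, the first property fails with probability at most $100(m+1)e^{-15L}<1/2$. By the VC bound, the second fails with probability at most $\sum_iC\sqrt K e^{-\nu_i/4}$, which is below $1/2$ for large $C_1$. So such lists exist. Fix them, and with them $\mathcal U$.

**Step 5: the information bound.** Take any algorithm that is $\delta$-correct on $\mathcal D(\mathcal U,\mu)$, and set

$$T=\Big\lfloor\frac{\sum_i\nu_i}{2^{20}\beta^2L}\Big\rfloor .$$

Let $Y$ record its internal randomness and its first $T$ queries $a_1,\dots,a_T$ with their answers. If it stops earlier, pad the record with queries to arm $1$. Write $\mathbb P_i$ for the law in scenario $i$.

In scenario $0$, let $I_i=I(U_i;Y,U_{-i})=I(U_i;Y\mid U_{-i})$, where $U_{-i}=(U_j)_{j\ne i}$. This is at most the expected relative entropy between the laws of $Y$ under $\mu'$ and under $\mu'-16\beta s_i(U_i)$, since the latter vector depends only on $U_{-i}$. By the chain rule,

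$$I_i\le128\beta^2\,\mathbb E_0\sum_{t\le T}s_i(U_i)_{a_t}^2 .$$

For every arm $a$ we have $\sum_is_i(U_i)_a^2\le X_a$. So (5) gives

$$\sum_iI_i\le1024\,\beta^2LT\le\frac1{1024}\sum_i\nu_i .$$

Fix an index $i$ with $I_i\le\nu_i/1024$.

Given $(Y,U_{-i})$, the Gaussian log-likelihood of $U_i=u$ is an affine function of $(s_i(u),s_i(u)^2)$. The second property in Step 4 therefore lets us apply Lemma 9 to the observation $(Y,U_{-i})$. The laws of $Y$ under $\mathbb P_0$ and $\mathbb P_i$ differ by at most $1/128+8/\nu_i+e^{-\nu_i/8}\le0.02$.

Let $F$ be the event that the algorithm returns $v^\star$ within $T$ samples. Correctness gives $\mathbb P_i(F)\le0.1+0.01$, and hence $\mathbb P_0(F)\le0.13$. On an $\eta$-copy, the algorithm returns anything else with probability at most $0.1$. Thus

$$\mathbb P_0(\mu'\text{ is an }\eta\text{-copy and the algorithm stops within }T\text{ samples})\le0.23.$$

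In scenario $0$, the vector $\mu'$ is an $\eta$-copy with probability at least $0.99$. So on some $\eta$-copy, the algorithm draws at least $T+1$ samples with probability greater than $1/2$. Finally, by (e),

$$T+1\ge\frac{c_0\eta^2\kappa\sum_ir_i}{2^{21}\beta^2L^3}\ge\frac{c\,\eta^2H}{L^4}.$$

The statement about $\Gamma$ follows from Lemma 1. ∎

### Proof of Theorem 3

The lower bound is Theorem 2 with $\eta=1/2$.

For the upper bound, we first give an algorithm for any instance whose nonzero gaps are at least a known number $G_0$. Let $J=\lceil\log_2(4K^2)\rceil$, $\ \delta'=\delta/(J+1)$ and $\epsilon_j=2^{-j}K^2G_0$. All hypotheses start out active. In round $j=0,\dots,J$:

1. Choose positive integers $\tau_a$ of least total such that, with probability at least $1-\delta'$, $\langle u-v,g/\sqrt\tau\rangle\le\epsilon_j$ for all active $u,v$.
2. Let $\hat\mu_a$ be the average of $\tau_a$ fresh samples of arm $a$.
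3. Deactivate $v$ if $\langle\hat\mu,u-v\rangle>\epsilon_j$ for some active $u$.

With probability at least $1-\delta$, the accuracy in item 1 holds in every round. Then the optimum stays active, and the survivors of round $j$ have gap at most $2\epsilon_j$. Only the optimum survives round $J$.

In round $0$ it suffices to estimate each mean within $\epsilon_0/K$. This costs at most $K+CG_0^{-2}\log(1/\delta')$.

In round $j\ge1$, all active gaps are at most $4\epsilon_j$. It therefore suffices that the maximum in the definition of $\Gamma$ be at most $1/8$ with probability $1-\delta'$. By concentration, this holds once $\tau\ge256\tau^{(1)}+512\log(1/\delta')\tau^{(2)}$, where $\tau^{(1)}$ and $\tau^{(2)}$ are feasible for $\Gamma$ and $\mathrm{Low}$. The total cost is at most

$$CL\big(\Gamma+(\mathrm{Low}+G_0^{-2})\log(L/\delta)+K\big).\tag{7}$$

On $\mathcal D(\mathcal U,\mu)$ take $G_0=\frac12\min_{v\ne v^\star}G(v)$, so that $G_0^{-2}\le4\,\mathrm{Low}(\mathcal V,\mu)$. By (1) and Lemma 1, the bound (7) is at most the right side of (2). Truncate the algorithm at that budget. ∎

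### Proof of Corollaries 4 and 5

For Corollary 4, apply Theorem 2 to $(\mathcal V,2\mu)$ with $\eta=1/2$. The resulting instance $(\mathcal U,\mu')$ has optimum $v^\star$ and gaps at least those of $\mu$. Hence $F(\mathcal V,\mu,\delta)\ge F(\mathcal U,\mu',\delta)$, and the latter is at least the bound of Theorem 2. Doubling $\mu$ only divides $H$ and $\mathrm{Low}$ by four.

For the lower bound in Corollary 5, apply Theorem 2 to $\mu=2\Delta(2v-\mathbf1)$, for which $G(u)=2\Delta d(u,v)$. By the triangle inequality, every member of $\mathcal D(\mathcal U,\mu)$ satisfies the normalized gap condition.

For the upper bound, an instance that satisfies this condition with optimum $u^\star$ has gaps at least those of $\Delta(2u^\star-\mathbf1)$. Its $\Gamma$ and $\mathrm{Low}$ are therefore at most those of that homogeneous instance on $\mathcal V$. Apply (7) with $G_0=\Delta$, noting that homogeneous instances have $\mathrm{Low}\ge\Delta^{-2}$ by Cauchy–Schwarz. ∎

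## C Proofs for the lemmas

### Proof of Lemma 1

Taking $P=\{v^\star,v\}$ shows that $\rho(B)\le2\phi(B)$, so $H_0\le2H$.

Define

$$\xi_v=\frac1{G(v)}\sum_{a\in v\cap B}g_a,\qquad\omega(B)=\mathbb E\max_{v\ne v^\star}|\xi_v|.$$

We claim that

$$c\sqrt{\phi(B)}\le\omega(B)\le CL\sqrt{\phi(B)}.\tag{8}$$

The first inequality is Sudakov's. For the second, write $f=\phi(B)$. If $f=0$, all $\xi_v$ vanish, so assume $f>0$.

Since $|v\cap B|\le2fG(v)^2$, each $\xi_v$ has variance at most $2f$ and vanishes unless $G(v)\ge(2f)^{-1/2}$. Hypotheses with $G(v)>Kf^{-1/2}$ contribute at most $\sqrt f$, because $\mathbb E\|g\|_1\le K$. The others lie in $O(L)$ shells of the form $\epsilon/2<G(v)\le\epsilon$.

The projection of $\{v:G(v)\le\epsilon\}$ onto $B$ contains $0$ and has diameter at most $\sqrt K$. By the definition of $\phi$, its $t$-separated subsets have log-size at most $f\epsilon^2/\max(t,1)^2$. Dudley's inequality bounds the expected maximum of $|\xi_v|$ on each shell by $CL\sqrt f$. By concentration, maximizing over the shells adds at most $C\sqrt{fL}$. This proves (8).

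Suppose that $\tau$ is feasible for $\Gamma$ and has total $t$. The set $B=\{a:\tau_a\le t/k\}$ omits fewer than $k$ arms and has $\omega(B)\le\sqrt{t/k}$. By (8), $k\phi_k\le Ct$. Hence $H\le C\Gamma$.

Conversely, let $J=\lfloor\log_2K\rfloor+1$. For $0\le j<J$, let $B_j$ attain $\phi_{2^j}$, so that $B_0=[K]$. Put arm $a$ in the class $D_j$, where $j$ is the largest index with $a\in B_j$. Then $|D_j|<2^{j+1}$ and $\phi(D_j)\le2^{-j}H$. By (8) and the triangle inequality, the design $\tau_a=CJ^2L^22^{-j}H$ for $a\in D_j$ is feasible for $\Gamma$. Its total is at most $CL^5H$.

Finally, build the same partition from $\rho$. The design $\tau_a=J2^{-j}H_0$ for $a\in D_j$ is feasible for $\mathrm{Low}$, and its total is at most $2J^2H_0$. ∎

### Proof of Lemma 6

Let $k$ attain $H_0$, and put $\bar\rho=\rho_k$ and $n=\lceil k/2\rceil$. Let $A$ attain $\rho_n$. Then $\rho(A)\le H_0/n\le2\bar\rho$. Since $2(n-1)<k$, we also have $\rho(B)\ge\bar\rho$ whenever $B\subseteq A$ and $|A\setminus B|<n$.

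Start with $B=A$. While $|A\setminus B|<n$, choose $u_i$ attaining $\rho(B)$, put $E_i=u_i\cap B$, and remove $E_i$ from $B$. The sets $E_i$ are nonempty and disjoint, their sizes sum to at least $n$, and

$$\bar\rho\,G(u_i)^2\le|E_i|,\qquad|u_i\cap A|\le2\bar\rho\,G(u_i)^2\le2|E_i|.$$

At the cost of a factor $2L$ in total size, keep only the indices with $r\le|E_i|<2r$ for one value of $r$.

Draw an edge from $j$ to $i\ne j$ if $|u_j\cap E_i|>|E_i|/2$. Since $|u_j\cap A|<4r$, out-degrees are at most $7$, and the graph is $15$-colorable. Keep the color class of largest total size. It has $m\ge n/(60Lr)$ indices. Let $\mathcal U$ consist of $v^\star$ and the retained $u_i$.

Put $\epsilon=\sqrt{2r/\bar\rho}$, so that $G(u_i)\le\epsilon$, and let $\mu^{(i)}=\mu+(4\epsilon/|E_i|)\mathbf1_{E_i}$. Under $\mu^{(i)}$, the value of $u_i$ is at least $3\epsilon$, and any other $u\in\mathcal U$ has value at most $2\epsilon-G(u)$. So $\mu^{(i)}\in\mathcal D(\mathcal U,\mu)$, with optimum $u_i$.

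Suppose that on $\mu$ the algorithm stops within $T$ samples with probability at least $1/2$. Some $E_i$ receives at most $T/m$ of the first $T$ samples in expectation. The relative entropy between the laws of these samples under $\mu$ and $\mu^{(i)}$ is then at most

$$\frac{8\epsilon^2T}{r^2m}\le\frac{1920\,LT}{H_0}.$$

The event of returning $v^\star$ within $T$ samples has probability at least $0.4$ under $\mu$ and at most $\delta$ under $\mu^{(i)}$. By data processing, the relative entropy is at least $0.4\log(1/\delta)-\log2\ge0.09\log(1/\delta)$. Hence $T\ge cH_0\log(1/\delta)/L$. ∎

### Proof of Lemma 7

Let $k$ attain $H$, and put $\bar\phi=\phi_k$ and $n=\lceil k/3\rceil$. Let $A$ be the intersection of a set attaining $\phi_n$ and a set attaining $\rho_n$. Call $B\subseteq A$ *admissible* if $|A\setminus B|<n$. Such a set omits at most $3(n-1)<k$ arms. Also $\phi_n\le H/n\le3\bar\phi$ and $\rho_n\le H_0/n\le3\bar\phi/M$. So for all admissible $B$ and all $v\in\mathcal V$,

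$$\bar\phi\le\phi(B)\le\phi(A)\le3\bar\phi,\qquad|v\cap A|\le3\bar\phi\,G(v)^2/M.\tag{9}$$

*One cluster.* Given an admissible $B$, let $P$ attain $\phi(B)$. Write $r$ for its minimum $d_B$-distance, $\epsilon$ for its largest gap, and $h=\log|P|$. Thus $\phi(B)=rh/\epsilon^2$. By (9) and the triangle inequality, $r\le6\bar\phi\epsilon^2/M\le6rh/M$. Hence $h\ge M/6\ge12L$.

At most $e^{h/4}$ members of $P$ have gap at most $\epsilon/2$, since otherwise they would give a value larger than $\phi(B)$. Discard them.

Let $Q$ be a maximal subset of $P$ with pairwise $d_A$-distances at least $6r$. Then

$$6r\log|Q|/\epsilon^2\le\phi(A)\le3rh/\epsilon^2,$$

so $|Q|\le e^{h/2}$. Assign each remaining $u$ to some $w\in Q$ with $d_A(u,w)<6r$, and group the hypotheses by the pair $(w,d_B(u,w))$. The largest group has size at least

$$\frac{e^h-e^{h/4}}{(K+1)e^{h/2}}\ge e^{h/3}.$$

This group, together with $w$, $B$ and $r$, is our cluster. Its sets $(u\ominus w)\cap B$ have equal size and pairwise distance at least $r$, which proves (c). Their common size lies between $1$ and $6r$.

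*Many clusters.* Define the load of arm $a$ as $\sum_i\mathbb P(a\in x_i(U_i))$, summed over the clusters built so far. Let $B$ be the set of arms in $A$ with load below $1$. While $B$ is admissible, build a cluster from it and update $B$.

Loads stay below $2$, which proves (d). Cluster $i$ adds between $1$ and $6r_i$ to the total load. The process therefore stops after at most $2K$ steps. At that point at least $n$ arms have load at least $1$, so $\sum_ir_i\ge n/6$.

Each ratio $h_i/r_i$ lies in $[1/K,K]$, which is covered by at most $3L$ dyadic intervals. Choose $\kappa$ so that the clusters with $\kappa\le h_i/r_i<2\kappa$ have $\sum_ir_i\ge n/(18L)$, and keep only these. Property (a) follows from $\log|P_i|\ge h_i/3$ and $h_i\ge M/6$.

Put $\beta=\sqrt{\kappa/\bar\phi}$. By (9),

$$\beta^2r_i^2/3\le\epsilon_i^2\le2\beta^2r_i^2 .$$

The gaps in $P_i$ lie in $(\epsilon_i/2,\epsilon_i]$, and $|w_i\cap A|\le3\bar\phi\epsilon_i^2/M\le6\kappa r_i^2/M$. This proves (b). Finally,

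$$\kappa\beta^{-2}\sum_ir_i\ge\frac{n\bar\phi}{18L}\ge\frac{H}{54L},$$

which is (e). ∎

### Proof of Lemma 8

Drop the index $i$. Let $\ell\le6r$ be the common size of the sets $x(u)$, and let $q=\lceil p\ell\rceil$. Given $U$, draw $b_1,\dots,b_q$ independently and uniformly from $x(U)$. Define

$$\pi_j=\mathbb E[x(U)\mid b_1,\dots,b_{j-1}],\qquad\bar x(u)=\frac1q\sum_{j=1}^q\mathbb E[\pi_j\mid U=u].$$

These vectors lie in $[0,1]^K$ and are supported on $B$. Property (i) is the tower rule.

For (ii), pick $j$ uniformly from $[q]$. Draw $U'$ from the conditional law of $U$ given $b_1,\dots,b_{j-1}$, using fresh randomness. Then $\bar x(u)=\mathbb E[x(U')\mid U=u]$. By (c),

$$\langle x(u),x(u)-\bar x(u)\rangle=\mathbb E\big[\,|x(u)\setminus x(U')|\ \big|\ U=u\big]\ge\frac r2\,\mathbb P(U'\ne u\mid U=u).$$

Given $j$, the variable $U'$ is a guess of the uniform variable $U$, based on an observation with at most $K^{q-1}$ values. Since $q-1\le6pr$, property (a) gives

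$$\mathbb P(U'=U)\le\frac{K^{q-1}}{|P|}\le e^{6prL-\kappa r/3}=e^{-\kappa r/6}.$$

By Markov's inequality, $\mathbb P(U'=u\mid U=u)>1/2$ for at most a fraction $2e^{-\kappa r/6}$ of all $u$. This proves (ii).

For (iii), note that $\mathbb P(b_j=a\mid b_1,\dots,b_{j-1})=\pi_j(a)/\ell$. Since $e^t\le1+t+t^2$ for $|t|\le1$,

$$\mathbb E\big[e^{y_{b_j}}\mid b_1,\dots,b_{j-1}\big]\le\exp\big(\langle y+y^2,\pi_j\rangle/\ell\big).$$

Hence the variable $Z=\sum_{j=1}^q\big(y_{b_j}-\langle y+y^2,\pi_j\rangle/\ell\big)$ satisfies $\mathbb Ee^Z\le1$. Conditioning on $U$ gives

$$\mathbb E[Z\mid U]=\frac q\ell\Big(\langle y,x(U)-\bar x(U)\rangle-\langle y^2,\bar x(U)\rangle\Big).$$

By Jensen's inequality, $\mathbb E\exp(\mathbb E[Z\mid U])\le1$. A second application, to the concave power $p\ell/q\le1$, gives (iii). ∎

### Proof of Lemma 9

Write $\pi(f)$ for the average of $f$ under $\pi$, so that $\pi(\Lambda_y)=1$. The new law of $Y$ has density $\hat\pi(\Lambda_y)$ with respect to the old one. The total variation distance is therefore $\mathbb E\,(1-\hat\pi(\Lambda_Y))_+$.

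Put $z=e^{\nu/8}$. Integrating the hypothesis over the levels $t\in[0,z]$ gives

$$\hat\pi(\Lambda_y)\ge\pi(\min\{\Lambda_y,z\})-ze^{-\nu/4}\ge1-\pi(\Lambda_y\mathbf1\{\Lambda_y>z\})-e^{-\nu/8}.$$

Since $t\log t\ge-1$ for $t\ge0$,

$$I(U;Y)=\mathbb E\,\pi(\Lambda_Y\log\Lambda_Y)\ge\frac\nu8\,\mathbb E\,\pi(\Lambda_Y\mathbf1\{\Lambda_Y>z\})-1.$$

Combining the two inequalities proves the lemma. ∎
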